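# ON THE NEWTON ITERATION AND NESTED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Veselić's convergence theorem for the undamped Newton iteration. The theorem concerns a twice continuously differentiable function on an open convex subset of a real Hilbert space. Its Hessians are assumed uniformly positive definite and comparable within a factor $K<2$, and the boundary of the initial level set must not meet that of the domain. We show that the level sets of the iterates shrink to a point. This gives the existence of the minimum point, its uniqueness and the convergence of the iterates in one step. In finite dimension the same proof covers continuously differentiable functions whose bounded distributional Hessian satisfies the corresponding inequalities.

## 1. Introduction and preliminaries

We study the iteration

$$x_{j+1}=x_j-D^2V(x_j)^{-1}DV(x_j),\qquad j=1,2,\dots \tag{1}$$

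for minimizing a twice continuously differentiable function $V:\Omega\to\mathbb R$. Here $\Omega$ is an open convex subset of a real Hilbert space $X$, whose scalar product and norm are written $x^Ty$ and $\|x\|$. Veselić [7, Theorem 2.1] proved that (1) converges monotonically to the unique minimum point if the Hessians are uniformly positive definite,

$$K=\sup_{\xi\ne0,\ x,y\in\Omega}\frac{\xi^TD^2V(x)\xi}{\xi^TD^2V(y)\xi}<2, \tag{2}$$

and the initial level set $\mathcal V=\{x\in\Omega:V(x)\le V(x_1)\}$ satisfies

$$\partial\mathcal V\cap\partial\Omega=\emptyset. \tag{3}$$

He also showed that the number 2 cannot be increased.

Besides a descent estimate, his proof has three ingredients. The minimum point is obtained in advance, which in infinite dimension takes a separate argument such as weak compactness. Condition (2) is transferred to the inverse Hessians by means of operator square roots, in order to show $DV(x_j)\to0$. Finally, the inverse function theorem turns convergence of the gradients into convergence of the iterates.

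The closest later work known to us is that of Karimireddy, Stich and Jaggi [5], extended in [3]. They work in $\mathbb R^n$, take the minimum point as given, and prove a linear rate for the function values of a damped iteration. Their calculation adapts to the full step when $K<2$. To reach Veselić's theorem one must still keep the iterates in $\Omega$, supply the minimum point, and pass from values to points. The Hilbert space result of Heid and Wihler (see [4, Theorem 2.1]) takes the solution from the theory of monotone operators. For the gradient method, Polyak [6] constructs it by first proving a geometric rate and then summing the steps.

Our proof needs no minimum point in advance, no compactness, no comparison of inverse operators, no inverse function theorem and no rate. It follows the level sets of the iterates. *Each of them contains the next Newton step, and lies within four step lengths of the current iterate*, lengths being measured by the current Hessian. The steps tend to zero, so the theorem follows from Cantor's intersection theorem: in a complete metric space, a decreasing sequence of non-empty closed sets with diameters tending to zero has exactly one common point.

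The individual tools are classical. The descent estimate comes from [7], and Taylor bounds in the Hessian norm appear in [5]. Our bound on the level sets is a variant of the standard one for strongly convex functions [1, §9.1.2]. Shrinking level sets as a criterion for a well-posed minimum problem go back to Furi and Vignoli [2]. Our contribution is to apply that criterion along the Newton iterates, where it replaces all three ingredients above. It also makes a second convergence proof for distributional Hessians unnecessary, as we show in the last section.

## 2. The level sets of the Newton iterates

By (2), uniform positive definiteness at one point gives a constant $c>0$ with $\xi^TD^2V(x)\xi\ge c^2\|\xi\|^2$ for all $x\in\Omega$ and $\xi\in X$. In particular, (1) defines $x_{j+1}\in X$ whenever $x_j\in\Omega$. For such an iterate put

$$S_j=D^2V(x_j),\qquad \langle a,b\rangle_j=a^TS_jb,\qquad |a|_j=\langle a,a\rangle_j^{1/2},\qquad d_j=x_{j+1}-x_j,$$

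so that $DV(x_j)=-S_jd_j$ and $|a|_j\ge c\|a\|$.

Let $x_j+h\in\Omega$. Taylor's formula for $t\mapsto V(x_j+th)$ on $[0,1]$ has the remainder $\frac12h^TD^2V(\eta)h$ for some $\eta\in\Omega$. By (2) it therefore reads

$$V(x_j+h)-V(x_j)=\frac\kappa2\,|h|_j^2-\langle h,d_j\rangle_j,\qquad \frac1K\le\kappa\le K, \tag{4}$$

where the number $\kappa$ depends on $j$ and $h$.

**Theorem 2.1** (Veselić). *Let $\Omega\subseteq X$ be open and convex. Suppose that $V\in C^2(\Omega)$ has uniformly positive definite Hessians obeying (2), and that $x_1\in\Omega$ satisfies (3). Then $V$ has exactly one minimum point $x^*$ in $\Omega$. The iterates (1) are all defined, lie in $\mathcal V$ and converge to $x^*$. Moreover, $V(x_{j+1})<V(x_j)$ whenever $x_{j+1}\ne x_j$.*

*Proof.* A point of $\overline{\mathcal V}$ outside $\Omega$ would lie on both boundaries in (3). Hence $\overline{\mathcal V}\subseteq\Omega$, and by the continuity of $V$ the set

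$$\mathcal V_j=\{x\in\Omega:V(x)\le V(x_j)\}\subseteq\mathcal V$$

is closed in $X$ whenever $x_j\in\mathcal V$.

*The sets are nested.* Let $x_j\in\mathcal V$. If $0\le t\le1$ and $x_j+td_j\in\Omega$, then (4) with $\kappa\le K<2$ gives

$$V(x_j+td_j)-V(x_j)\le-t\Big(1-\frac K2\Big)|d_j|_j^2\le0. \tag{5}$$

Thus the segment $[x_j,x_{j+1}]$ meets the open set $\Omega$ and the closed set $\mathcal V_j$ in the same non-empty subset. Being connected, it lies entirely in $\mathcal V_j$. By induction all iterates are defined and lie in $\mathcal V$, and $\mathcal V_1\supseteq\mathcal V_2\supseteq\cdots$. Taking $t=1$ in (5) gives the strict monotonicity.

*The sets shrink.* Since $\kappa>1/2$, completing the square in (4) gives

$$V(x_j+h)-V(x_j)\ge\big|\tfrac12h-d_j\big|_j^2-|d_j|_j^2\qquad (x_j+h\in\Omega). \tag{6}$$

With $j=1$ this shows that $V$ is bounded below. So the decreasing sequence $V(x_j)$ converges, and (5) with $t=1$ gives $|d_j|_j\to0$. If $x_j+h\in\mathcal V_j$, then the left side of (6) is at most zero. Hence $|\frac12h-d_j|_j\le|d_j|_j$ and

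$$c\|h\|\le|h|_j\le4|d_j|_j. \tag{7}$$

Therefore $\operatorname{diam}\mathcal V_j\to0$.

By Cantor's theorem the sets $\mathcal V_j$ have exactly one common point $x^*$, and $x_j\to x^*$ because $x_j\in\mathcal V_j$. Any $x\in\Omega$ with $V(x)\le V(x^*)$ belongs to every $\mathcal V_j$, and so equals $x^*$. Thus $x^*$ is the unique minimum point. Q.E.D.

**Remark 2.1.** Choosing $h=x^*-x_j$ in (7) gives the a posteriori bound

$$|x^*-x_j|_j\le4\,|x_{j+1}-x_j|_j.$$

A rate, although not needed above, is also at hand. By (6) we have $V(x_j)-V(x^*)\le|d_j|_j^2$. Inserting this into (5), in the manner of [5], yields

$$V(x_{j+1})-V(x^*)\le\frac K2\,\big(V(x_j)-V(x^*)\big).$$

**Remark 2.2.** The Hessians entered the proof only through (4) and the inequality $|a|_j\ge c\|a\|$. Beyond these, we used only (3), the continuity of $V$ and the openness of $\Omega$.

## 3. The case of a distributional Hessian

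Now let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $V\in C^1(\Omega)$ have a distributional Hessian $D^2V\in L^\infty(\Omega)$. Denote by $m(\xi)$ and $M(\xi)$ the essential infimum and supremum of $\xi^TD^2V(\cdot)\xi$ over $\Omega$. As in [7], we assume

$$c^2\|\xi\|^2\le m(\xi),\qquad M(\xi)\le K\,m(\xi)\qquad(\xi\in\mathbb R^n) \tag{8}$$

with constants $c>0$ and $1\le K<2$. Call a symmetric matrix $S$ *admissible* if $m(\xi)\le\xi^TS\xi\le M(\xi)$ for all $\xi$. We consider the iteration

$$x_{j+1}=x_j-S_j^{-1}DV(x_j) \tag{9}$$

with arbitrary admissible matrices $S_j$.

Let $V_\varepsilon=V*\varepsilon$, where $\varepsilon$ is a smooth, non-negative, compactly supported function with integral one. If $x-\operatorname{supp}\varepsilon\subseteq\Omega$, then

$$D^2V_\varepsilon(x)=\int D^2V(y)\,\varepsilon(x-y)\,dy$$

is an average of $D^2V$ and is therefore admissible. Limits of admissible matrices are admissible as well. In [7], $S_j$ is an accumulation point of $D^2V_\varepsilon(x_j)$ as the support of $\varepsilon$ shrinks to the origin, so (9) includes the iteration considered there.

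**Theorem 3.1.** *Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $V\in C^1(\Omega)$ satisfy $D^2V\in L^\infty(\Omega)$ and (8). If $x_1\in\Omega$ satisfies (3), then all conclusions of Theorem 2.1 hold for the iteration (9), for every choice of admissible $S_j$.*

*Proof.* Define $\langle\cdot,\cdot\rangle_j$, $|\cdot|_j$ and $d_j$ as before, using the matrices $S_j$ in (9). Then $|a|_j\ge c\|a\|$ by (8), so by Remark 2.2 it suffices to verify (4). Let $x_j,\,x_j+h\in\Omega$ with $h\neq0$, and put

$$R(V)=2\big(V(x_j+h)-V(x_j)-h^TDV(x_j)\big).$$

When the support of $\varepsilon$ is close enough to the origin, $V_\varepsilon$ is smooth near the segment $[x_j,x_j+h]$ and has admissible Hessians on it. Taylor's formula then gives $m(h)\le R(V_\varepsilon)\le M(h)$. Since $V\in C^1$, we have $R(V_\varepsilon)\to R(V)$ as the support shrinks to the origin. Consequently $R(V)$ and $|h|_j^2$ both lie in $[m(h),Km(h)]$. Their quotient $\kappa$ lies in $[1/K,K]$, which is (4). Q.E.D.

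For $\Omega=\mathbb R^n$ condition (3) holds automatically, and we recover [7, Theorem 2.2]. For other $\Omega$ we obtain the local version which is mentioned there without proof.
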